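# AMP Chain Graphs: Polynomial-Time Structure Learning beyond Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov networks, and Bayesian networks with a bounded number of parents per vertex, can be learned with polynomially many conditional independence tests. We study the same question for their common generalization, the Andersson–Madigan–Perlman chain graphs (AMP CGs). Exponentially many tests are necessary, even if no vertex has more than two parents and a separation tree with nodes of size three is given. Our main theorem shows that Gaussian AMP CGs can nevertheless be learned in polynomial time. Let $\kappa$ bound the condition number, and let $\lambda$ be the margin of restricted strong faithfulness. From $(\kappa/\lambda)^{O(1)}\log n$ observations of $n$ variables, our algorithm recovers the Markov equivalence class of any AMP CG with at most $d$ parents per vertex in time $n^{O(d+1)}(\kappa/\lambda)^{O(1)}$, whatever its undirected part. If the graph has a separation tree with nodes of size at most $m$, then time $2^{O(m)}(n\kappa/\lambda)^{O(1)}$ suffices, and the tree need not be known. The proof rests on a new decomposition theorem, which turns the search for a separator into a subset-sum problem on a chordal graph. A second algorithm extends skeleton recovery by decomposition to other classes, including marginal AMP CGs and maximal ancestral graphs.

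**Keywords:** AMP chain graph, structure learning, decomposition, separation tree, strong faithfulness, subset sum.

## 1. Introduction

Graphical models describe the conditional independences of a distribution by a graph. Markov networks use undirected edges, Bayesian networks use directed edges, and chain graphs allow both. Under the AMP interpretation (Andersson et al., 2001), a Gaussian chain graph is a system of linear equations. The arrows specify the regressors, and the undirected edges form a Markov network on the errors.

Both extreme cases can be learned efficiently under faithfulness. For a Markov network, one tests each pair given all other variables. For a Bayesian network with at most $d$ parents per vertex, one tests each pair given all sets of size at most $d$. Neither method works for chain graphs. A separator of two vertices in the same chain component must contain all their common undirected neighbors and none of their common children, and both groups may be large. The PC-like algorithm of Peña (2012) finds such a set by exhaustive search.

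Javidian, Valtorta, and Jamshidi (2020) proposed to reduce this search by decomposition. Their algorithm, LCD-AMP, looks for separators inside the nodes of a separation tree, as Xie et al. (2006) did for Bayesian networks. Their decomposition theorem concerns pairs in different chain components, and they show by example that it fails within a component. LCD-AMP therefore ends its skeleton phase with another PC-like search. This leaves open whether pairs within a component can be handled efficiently by any method.

We answer this question for Gaussian distributions. The answer depends on whether the learner sees only the outcomes of tests or also the numbers behind them. The paper establishes four results.

1. Every learner that uses only independence tests needs $2^{n-3}-1$ of them. This holds with two parents per vertex, a known separation tree with nodes of size three, and nonzero partial correlations of size $\Omega(1/n)$ (Section 3).
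2. The missing case admits an *additive* decomposition. As long as a false edge remains, some false edge has a separator obtained from a computable set by deleting pieces whose effects on the inverse covariance matrix add up (Section 4.3).
3. Our main theorem follows: Gaussian AMP CGs of bounded in-degree can be learned in polynomial time, and learning is fixed-parameter tractable in the width of a separation tree. For fixed $\kappa/\lambda$ the sample size is logarithmic in $n$, and a margin is required only on edges and unshielded triples (Section 4).
4. Given a separation tree of bounded width, the skeleton can be found in polynomial time in every class of Gaussian graphical models whose non-adjacent pairs are separable (Section 5).

## 2. Basic Definitions and Concepts

A *chain graph* $G$ on a set $V$ of $n$ vertices has directed and undirected edges and no partially directed cycle. We write $pa(a)$, $ch(a)$, and $ne(a)$ for the parents, children, and undirected neighbors of $a$. A *descendant* of $a$ is the end of a nonempty directed path from $a$. The *chain components* are the connected components of the undirected part of $G$.

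Write $a\le b$ if $b$ can be reached from $a$ by zero or more steps of the form $x\to y$ or $x-y$. Write $a<b$ if $a\le b$ and $b\not\le a$. Both $a\le b$ and $b\le a$ hold exactly when $a$ and $b$ share a chain component.

In any graph, $(a,b,c)$ is an *unshielded triple* if $a$ and $c$ are distinct, non-adjacent, and both adjacent to $b$. In $G$, such a triple is a *triplex* if it has one of the forms $a\to b\leftarrow c$, $a\to b-c$, or $a-b\leftarrow c$. An inner vertex of a path is a *triplex node* if its two edges on the path have one of these forms. A path is *open* given $S$ if the following hold:

- Each triplex node is in $S$ or has a descendant in $S$.
- Each other inner vertex $b$ is outside $S$, unless its two edges on the path are undirected and $pa(b)\not\subseteq S$.

Two sets are *$p$-separated* by $S$ if no open path joins them (Levitz et al., 2001). A distribution is *Markov* to $G$ if all $p$-separations are conditional independences. It is *faithful* if, in addition, it has no others. Two AMP CGs are Markov equivalent if and only if they have the same skeleton and triplexes (Andersson et al., 2001, Theorem 5).

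The *augmented graph* $G^a$ joins distinct vertices $a,b$ if some $a'\in\{a\}\cup ch(a)$ and $b'\in\{b\}\cup ch(b)$ satisfy $a'=b'$ or $a'-b'$. A *separation tree* is a tree decomposition of $G^a$. Thus its nodes are sets covering $V$, each edge of $G^a$ lies in a node, and the nodes containing any one vertex form a subtree. A graph is *$k$-degenerate* if each nonempty subgraph has a vertex of degree at most $k$. If the nodes of a separation tree have size at most $m$, then $G^a$ is $(m-1)$-degenerate.

Let $X\sim N(0,\Sigma)$, with $\Sigma$ positive definite. It is Markov to $G$ if and only if

$$X=\Lambda X+\epsilon,\qquad \epsilon\sim N(0,K^{-1}),\tag{1}$$

where $\Lambda_{ab}=0$ unless $b\to a$, and $K_{ab}=0$ unless $a=b$ or $a-b$ (Andersson et al., 2001; Drton and Eichler, 2006). In that case the off-diagonal support of $\Sigma^{-1}=(I-\Lambda)^\top K(I-\Lambda)$ lies in $G^a$.

Write $\Sigma_W$ for a principal submatrix and $\rho(a,b\mid S)$ for a partial correlation. We mostly use the unnormalized quantity

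$$\omega(a,b\mid S)=\big(\Sigma_{S\cup\{a,b\}}^{-1}\big)_{ab},$$

which vanishes exactly when $a\perp\!\!\!\perp b\mid S$. Marginalization is a Schur complement: if $\Theta=\Sigma_W^{-1}$ and $D\subseteq W\setminus\{a,b\}$, then

$$\omega\big(a,b\mid W\setminus(D\cup\{a,b\})\big)=\Theta_{ab}-\Theta_{aD}\Theta_{DD}^{-1}\Theta_{Db}.\tag{2}$$

We call this operation *eliminating* $D$.

**Definition 1.** Let $\kappa\ge1$ and $0<\lambda\le 1/2$. A Gaussian distribution that is Markov to $G$ is *$(\kappa,\lambda)$-regular* if the following hold.

- **(F0)** The eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$.
- **(F1)** If $a,b$ are adjacent, then $|\rho(a,b\mid S)|\ge\lambda$ for every $S$.
- **(F2)** Let $(a,b,c)$ be an unshielded triple. If it is a triplex, then $|\rho(a,c\mid S)|\ge\lambda$ whenever $b\in S$. Otherwise, the same bound holds whenever $b\notin S$.

Conditions (F1) and (F2) are the AMP counterpart of restricted strong faithfulness (Uhler et al., 2013). After scaling, every faithful Gaussian distribution is regular for some $\kappa$ and $\lambda$. No margin is imposed on pairs at distance three or more.

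By (F0), the eigenvalues of each $\Sigma_W^{-1}$ lie in $[1,\kappa]$. Hence $|\omega|\ge|\rho|$, and (F1) and (F2) also hold for $\omega$. All matrix norms below are operator norms.

**Lemma 2.** *Let $I\preceq\Theta\preceq\kappa I$, and let $\tilde\Theta$ be symmetric with $\|\tilde\Theta-\Theta\|\le t<1$. Eliminating the same set from $\Theta$ and $\tilde\Theta$ gives matrices whose entries differ by at most $t\kappa$.*

**Proof.** We have $(1-t)\Theta\preceq\tilde\Theta\preceq(1+t)\Theta$. Elimination minimizes the quadratic form over the eliminated coordinates, so it preserves both inequalities. The Schur complement of $\Theta$ has norm at most $\kappa$. ∎

## 3. Independence Tests Are Not Enough

A *constraint-based* learner accesses the distribution only by asking whether $A\perp\!\!\!\perp B\mid S$, for disjoint sets of its choice. It may be adaptive and randomized.

**Theorem 3.** *For every $n\ge3$ there are $2^{n-2}$ pairwise non-equivalent AMP CGs with the following properties.*

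1. *Each vertex has at most two parents, and the graphs share a separation tree with nodes of size three.*
2. *Each graph has a faithful Gaussian distribution that is $(7,1/(32n))$-regular.*
3. *A constraint-based learner that identifies each graph with probability at least $1/2$ makes at least $2^{n-3}-1$ tests in the worst case.*

**Proof.** Let $k=n-2$ and $V=\{u,v\}\cup[k]$. For $S\subseteq[k]$, let $G_S$ have the edges $u-i-v$ for $i\in S$ and $u\to i\leftarrow v$ for $i\notin S$. A path with nodes $\{u,v,i\}$ is a separation tree. Two vertices of $[k]$ are $p$-separated exactly by the sets containing both $u$ and $v$. The only set that $p$-separates $u$ from $v$ is $S$.

Put $\alpha=(8k)^{-1/2}$, and let $s_i=1$ for $i\in S$ and $s_i=-1$ otherwise. Define a symmetric matrix by

$$\Omega_{uu}=\Omega_{ii}=1,\quad \Omega_{vv}=2,\quad \Omega_{ui}=\alpha,\quad \Omega_{vi}=s_i\alpha,\quad \Omega_{uv}=-\alpha^2(k-|S|),$$

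with all other entries zero. Its off-diagonal part has norm at most $1/2+1/8$. Thus $\Sigma=\frac38\Omega^{-1}$ satisfies (F0) with $\kappa=7$.

Eliminating $[k]\setminus T$ from $\Omega$ changes only the submatrix on $\{u,v\}$, which becomes

$$\begin{pmatrix}1-r&t\\ t&2-r\end{pmatrix},\qquad r=\alpha^2(k-|T|),\quad t=-\alpha^2|S\triangle T|.$$

Here $r,|t|\le1/8$. So the entry for $u,v$ is zero if $T=S$, and has absolute value at least $\alpha^2$ otherwise.

The entries for $u,i$ and for $v,i$ have absolute value at least $6\alpha/7$, whether or not the other vertex of $\{u,v\}$ is eliminated. The entry for $i,j$ is zero if neither $u$ nor $v$ is eliminated. If one is eliminated, its absolute value is at least $\alpha^2/2$. If both are, its absolute value is

$$\alpha^2\,\frac{|2-r-t(s_i+s_j)+s_is_j(1-r)|}{(1-r)(2-r)-t^2}\ge\frac{\alpha^2}{2}.$$

All diagonal entries are at most $2$. Hence partial correlations vanish exactly at the $p$-separations, and the others have absolute value at least $\alpha^2/4=1/(32k)$. Gaussian independence and $p$-separation of sets both reduce to pairs, so the distribution is faithful.

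Finally, fix the random choices of a learner that makes at most $Q$ tests. Answer it as if $u$ and $v$ were never independent, using the common pattern above for all other pairs. These answers are correct for $G_S$ unless $S$ is one of the conditioning sets queried. The learner is therefore correct for at most $Q+1$ sets $S$. Averaging over its random choices gives $(Q+1)/2^k\ge1/2$. ∎

Javidian et al. (2020, Section 5.3) state a bound of $O(Hm^22^m)$ tests for skeleton recovery from a tree with $H$ nodes of size at most $m$. That bound is valid for their local phase. Theorem 3 shows that it cannot cover their global phase, or any constraint-based replacement for it.

The example also suggests a remedy. Each eliminated vertex $i$ changes the entry for $u,v$ by a fixed amount, so finding $S$ is a subset-sum problem. The next section finds a structure of this kind in every AMP CG.

## 4. SUM-AMP Algorithm: Structure Learning by Additive Decomposition

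We first state the main theorem. We then develop the decomposition, describe the algorithm, and analyze its cost.

### 4.1 Main Theorem

A *parent list* for $G$ is a family $\mathcal P$ of subsets of $V$ that contains $pa(a)$ for every $a$. It may contain other sets, and it does not say which set belongs to which vertex. Some vertex has no parents, so $\emptyset\in\mathcal P$.

**Theorem 4.** *Let the distribution be $(\kappa,\lambda)$-regular for an AMP CG $G$. Given $\kappa$, $\lambda$, a parent list $\mathcal P$, and $(\kappa/\lambda)^{O(1)}\log(n/\delta)$ independent observations, Algorithm 1 returns the skeleton and triplexes of $G$ with probability at least $1-\delta$. After the sample covariance matrix is formed, its running time is polynomial in $n$, $|\mathcal P|$, and $\kappa/\lambda$.*

*In the following cases no list needs to be supplied.*

1. *If each vertex has at most $d$ parents and $d$ is given, the time is $n^{O(d+1)}(\kappa/\lambda)^{O(1)}$.*
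2. *If $G^a$ is $k$-degenerate, the time is $2^{O(k)}(n\kappa/\lambda)^{O(1)}$, and $k$ need not be given. In particular, it is $2^{O(m)}(n\kappa/\lambda)^{O(1)}$ if $G$ has a separation tree with nodes of size at most $m$.*

All implied constants are absolute. Throughout this section, put

$$\Delta=\lceil16\kappa^4/\lambda^2\rceil,\qquad q=\min\{n,\Delta^3+1\},\qquad \eta=\frac{\lambda}{32q\kappa},\qquad \zeta=\frac{\eta}{2q\kappa^2}.$$

All variances are at most one. By the usual Gaussian tail bound and a union bound, $O(\zeta^{-2}\log(n/\delta))$ observations give a sample covariance matrix $\hat\Sigma$ with every entry within $\zeta$ of its true value, with probability at least $1-\delta$ (e.g., Ravikumar et al., 2011, Lemma 1). This is the sample size in Theorem 4.

We assume this event from now on, and the rest of the argument is deterministic. For $|W|\le q$ we have $\|\hat\Sigma_W-\Sigma_W\|\le q\zeta\le1/(2\kappa)$. Therefore

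$$\|\hat\Sigma_W^{-1}-\Sigma_W^{-1}\|\le2\kappa^2q\zeta=\eta\qquad\text{for all }|W|\le q.\tag{3}$$

We write $\hat\omega$ for $\omega$ computed from $\hat\Sigma$.

### 4.2 Conservative Labels in the Presence of False Edges

The algorithm maintains an undirected graph $U$ on $V$. For each pair $a,b$ that is non-adjacent in $U$, it keeps a nonempty list $\mathcal S_{ab}=\mathcal S_{ba}$ of conditioning sets.

**Definition 5.** Such a state is *valid* if the following hold.

- **(V1)** Every $S\in\mathcal S_{ab}$ satisfies $|\omega(a,b\mid S)|<\lambda$.
- **(V2)** If $a,b$ are non-adjacent in $G$ and $a\not\le b$, then they are non-adjacent in $U$ and $pa(a)\in\mathcal S_{ab}$.
- **(V3)** The maximum degree of $U$ is at most $\Delta$.

By (F1) and (V1), $U$ contains the skeleton of $G$. Call its other edges *false*. By (V2), the ends of a false edge share a chain component. Consequently, if $a,b$ are adjacent in $U$ and $a\not\le b$, then $b\to a$ in $G$.

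In the *initial state*, $\mathcal S_{ab}$ consists of all $S\in\mathcal P$ with $a,b\notin S$, $|S|\le\Delta$, and $|\hat\omega(a,b\mid S)|\le\lambda/2$. The graph $U$ joins the pairs for which there is no such set.

**Lemma 6.** *The initial state is valid.*

**Proof.** Inequality (3) gives (V1).

Let $U_\emptyset\supseteq U$ join the pairs with $|\hat\omega(a,b\mid\emptyset)|>\lambda/2$. For such a pair,

$$|\Sigma_{ab}|=|\omega(a,b\mid\emptyset)|\det\Sigma_{\{a,b\}}\ge\lambda/(4\kappa^2).$$

Each row of $\Sigma$ has Euclidean norm at most one, so $U_\emptyset$ has maximum degree at most $\Delta$. This gives (V3), and also $|pa(a)|\le\Delta$ for all $a$.

For a pair as in (V2), equation (1) expresses $X_b$ and $X_{pa(a)}$ through errors outside the chain component of $a$. They are therefore independent of $\epsilon_a$, and $\omega(a,b\mid pa(a))=0$. By (3), the set $pa(a)$ is recorded. ∎

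We label triples as in the conservative PC algorithm of Ramsey et al. (2006), which Javidian et al. (2020) adapted to AMP CGs. An unshielded triple $(a,b,c)$ of $U$ is *marked* if $b$ lies in no set of $\mathcal S_{ac}$, and *straight* if $b$ lies in all of them.

Call the triple *genuine* if neither of its edges is false. By (F2) and (V1), a genuine triple is marked if it is a triplex and straight if it is not. The labels of other triples may be misleading. Nevertheless, the following rules, which are modeled on those of Meek (1995) and Peña (2012), remain sound.

- **(P1)** If $(a,b,c)$ is marked, then $a\sqsubseteq b$ and $c\sqsubseteq b$.
- **(P2)** If $(a,b,c)$ is straight and $a\sqsubseteq b$, then $b\sqsubseteq c$.
- **(P3)** If $(a,b,c)$ is marked and $(a,y,c)$ is an unshielded triple that is not marked, then $y\sqsubseteq b$.

The *closure* of a set of ordered pairs is the least reflexive and transitive relation $\sqsubseteq$ that contains the set and obeys these rules. It is computable in polynomial time.

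**Lemma 7.** *In a valid state, the closure of a subset of $\le$ is contained in $\le$.*

**Proof.** We check that $\le$ obeys the rules.

(P1) Suppose $a\not\le b$, so that $b\to a$. If the edge $bc$ is not false, the triple is a genuine non-triplex and hence straight. If it is false, then $c<a$, and $\mathcal S_{ac}$ contains $pa(a)$, which contains $b$. In neither case is the triple marked. The claim for $c$ is symmetric.

(P2) Suppose $a\le b$ and $b\not\le c$, so that $c\to b$. If the edge $ab$ is not false, the triple is a genuine triplex and hence marked. If it is false, then $c<a$, and $\mathcal S_{ac}$ contains $pa(a)$, which omits $b$. In neither case is the triple straight.

(P3) We know that $a\le b$ and $c\le b$. If $y\not\le b$, then $y\not\le a$ and $y\not\le c$. Thus $a\to y\leftarrow c$ is a genuine triplex, and it is marked. ∎

### 4.3 The Additive Decomposition Theorem

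Fix a vertex $u$ and a set $P\in\mathcal P$ of vertices adjacent to $u$ in $U$. The set $P$ is a guess for $pa(u)$. Let $N$ consist of the other vertices adjacent to $u$ in $U$. Let $\sqsubseteq_0$ be the closure of the empty set, and let $\sqsubseteq$ be the closure of $\{(u,y):y\in N\}$. Put $R=\{x:u\sqsubseteq x\}$.

**Definition 8.** A vertex $z$ is a *seed* if $z\not\sqsubseteq_0u$ and there is a marked triple $(a,z,c)$ with $a,c\in R$ such that

- either $u\in\{a,c\}$,
- or $(a,u,c)$ is an unshielded triple of $U$ that is not marked.

Let $O$ be the least set that contains the seeds and contains $y$ whenever some $x\in O$ is adjacent to $y$ in $U$ and satisfies $x\sqsubseteq y$. Define

$$Y=\{u\}\cup(N\setminus O),\qquad Z=\{x\notin R:\operatorname{dist}_U(u,x)\le2\},\qquad W=Y\cup Z.$$

Informally, we discard $O$, condition on $Z$, and search inside $Y$. The sets $Y$ and $Z$ are disjoint, and $|W|\le q$ by (V3).

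Let $\Theta$ be the $Y\times Y$ submatrix of $\Sigma_W^{-1}$. Obtain $\tilde\Theta$ from the same submatrix of $\hat\Sigma_W^{-1}$ by setting to zero all off-diagonal entries of absolute value at most $\eta$. Let $M$ be the graph on $Y$ given by the nonzero off-diagonal entries of $\tilde\Theta$. By (3), we have $\|\tilde\Theta-\Theta\|\le2q\eta$ and

$$|\Theta_{ab}|\ge\lambda\ \Longrightarrow\ ab\in M\ \Longrightarrow\ \Theta_{ab}\ne0.\tag{4}$$

For $B\subseteq Y$, let $\partial B$ be the set of vertices outside $B$ that are adjacent in $M$ to a vertex of $B$.

**Definition 9.** Fix $v\in Y\setminus\{u\}$. A *block* is a connected component $B$ of $M-Q$, for some $Q\in\mathcal P$, such that $u,v\notin B$ and $\partial B$ is complete in $M$. Two blocks *touch* if they intersect or an edge of $M$ joins them. A *packing* is a possibly empty family of pairwise non-touching blocks. For a packing $\mathcal F$, put

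$$S(\mathcal F)=W\setminus\Big(\{u,v\}\cup\bigcup_{B\in\mathcal F}B\Big).$$

There are at most $q|\mathcal P|$ blocks, although there may be exponentially many packings.

**Theorem 10.** *Suppose that a valid state has a false edge. Then it has a false edge $uv$ such that, for $P=pa(u)$, we have $v\in Y$ and*

$$u\perp\!\!\!\perp v\mid S(\mathcal F)\quad\text{for some packing }\mathcal F.$$

**Proof.** The proof is given in Appendix A. ∎

The next two lemmas show how to search all packings at once.

**Lemma 11.** *The graph that joins two blocks when they touch is chordal.*

**Proof.** Suppose that $B_1,\dots,B_r$ is a chordless cycle with $r\ge4$. The block $B_2$ touches $B_1$. It is not contained in $B_1$, because it touches $B_3$ and $B_1$ does not. Being connected, $B_2$ therefore meets $\partial B_1$. The same holds for $B_r$. Since $\partial B_1$ is complete, $B_2$ and $B_r$ touch, a contradiction. ∎

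**Lemma 12.** *There is a procedure $\mathrm{Search}(u,P,v)$, running in time polynomial in $n$, $|\mathcal P|$, and $\kappa/\lambda$, with two properties in every valid state.*

1. *Any set $S$ that it returns satisfies $|\omega(u,v\mid S)|\le\lambda/4$, whether or not $P=pa(u)$.*
2. *It returns a set whenever $\omega(u,v\mid S(\mathcal F))=0$ for some packing $\mathcal F$.*

**Proof.** Give each block the weight

$$w(B)=\tilde\Theta_{uB}\tilde\Theta_{BB}^{-1}\tilde\Theta_{Bv}.$$

On the union of a packing, $\tilde\Theta$ is block diagonal. Eliminating that union thus leaves the entry $\tilde\Theta_{uv}-\sum_{B\in\mathcal F}w(B)$. By (2) and Lemma 2, this is within $2q\eta\kappa=\lambda/16$ of $\omega(u,v\mid S(\mathcal F))$.

Round $w(B)$ to the nearest multiple $\bar w(B)$ of $\lambda/(8q)$, and set $f(\mathcal F)=\tilde\Theta_{uv}-\sum_{B\in\mathcal F}\bar w(B)$. A packing has at most $q$ blocks, so

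$$|f(\mathcal F)-\omega(u,v\mid S(\mathcal F))|\le\lambda/8\qquad\text{for every packing }\mathcal F.\tag{5}$$

The procedure returns $S(\mathcal F)$ for a packing with $|f(\mathcal F)|\le\lambda/8$, if there is one. Both properties follow from (5).

It remains to find such a packing. By (5), the total rounded weight of any packing has absolute value at most $3\kappa$. Hence only $O(q\kappa/\lambda)$ totals are possible.

By Lemma 11, the touching graph has a clique tree, computable in polynomial time (Gavril, 1974). Root this tree. A packing uses at most one block from each clique. For every clique and every choice of at most one of its blocks, tabulate the attainable totals of packings that make this choice and use only blocks from the clique's subtree. Keep one witness for each total.

To compute a table, process the children one at a time. Add the totals from those tables of the child whose choice agrees with the parent's on the intersection of the two cliques, counting a shared block once. Blocks outside the parent clique that occur below different children are distinct and do not touch, so the recursion is exact. The number of tables and their sizes are polynomial. ∎

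### 4.4 The SUM-AMP Algorithm

> **Algorithm 1: SUM-AMP**
>
> **Input:** $\hat\Sigma$, $\kappa$, $\lambda$, and a parent list $\mathcal P$.
>
> **Output:** the skeleton and triplexes of $G$.
>
> 1. Construct the initial state.
> 2. For each vertex $u$ and each $P\in\mathcal P$ consisting of vertices adjacent to $u$ in $U$, construct $Y$, $Z$, and $M$. Run $\mathrm{Search}(u,P,v)$ for each $v\in Y\setminus\{u\}$.
> 3. If some call returns a set $S$, choose one such call, delete $uv$ from $U$, put $\mathcal S_{uv}=\{S\}$, and go to step 2.
> 4. Return $U$ and its marked triples.

The initial state is valid by Lemma 6, and deletions preserve validity by Lemma 12(1). While a false edge remains, Theorem 10 and Lemma 12(2) ensure that some call succeeds. So at termination $U$ is the skeleton of $G$. All its unshielded triples are then genuine, and the marked ones are exactly the triplexes.

If a member of the equivalence class is wanted, the orientation phase of Peña (2012) constructs one from this output, without further use of the data.

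### 4.5 Complexity Analysis

**Proof of Theorem 4.** Correctness and the sample size were established above. Step 2 is executed at most $n^2$ times, and each execution makes at most $n^2|\mathcal P|$ calls to Search. Lemma 12 gives the running time. For case 1, let $\mathcal P$ consist of all sets of size at most $d$.

For case 2 we learn a parent list. Put $\Omega=\Sigma^{-1}$. Let $W_a$ be the ball of radius three about $a$ in the graph $U_\emptyset$ from Lemma 6. Then $|W_a|\le q$. Since $U_\emptyset$ contains the skeleton, $W_a$ contains every vertex adjacent to $a$ in $G^a$.

Row $a$ of $\Omega$ therefore vanishes outside $W_a$. By (2), its off-diagonal entries in $W_a$ equal those of $\Sigma_{W_a}^{-1}$. So (3) lets us estimate every off-diagonal entry of $\Omega$ to within $\eta$.

Let $U'$ join the pairs whose estimate exceeds $\lambda/2$ in absolute value. Then $U'\subseteq G^a$. Two parents of a vertex are either adjacent or the ends of a triplex at that vertex. By (F1) and (F2), applied with all other vertices as the conditioning set, they are joined in $U'$.

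The complete sets of $U'$ thus form a parent list. A $k$-degenerate graph has at most $1+n2^k$ complete sets. They can be listed in time polynomial in their number by adding one vertex at a time. ∎

**Remark 13.** Regularity bounds all degrees by $\Delta$. For constant $\kappa$ and $\lambda$, an exhaustive search of neighborhoods is therefore polynomial in $n$ as well. Theorem 4 is polynomial in $n$ and $1/\lambda$ together. By Theorem 3, constraint-based learners need $2^{\Omega(1/\lambda)}$ tests on instances that SUM-AMP solves in polynomial time from polynomially many observations.

**Remark 14.** Two parents is the exact threshold for this gap. Suppose each vertex has at most one parent. Then no vertex of the set $C$ in Appendix A is adjacent to $v$, so $\Theta_{Cv}=0$ by Lemma 19. By (2), the empty packing works in Theorem 10, and Search can be replaced by a single independence test.

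## 5. Decomposition for Other Classes of Graphs

Javidian et al. (2020) suggested extending decomposition to marginal AMP CGs and ancestral graphs. For Gaussian skeleton recovery, one algorithm covers these classes and others. Its exponent depends on the width of the tree, but it needs neither (F2) nor a particular separation criterion.

**Theorem 15.** *Let $\Sigma$ satisfy (F0). Suppose we are given a symmetric matrix $\tilde\Omega$ with $\|\tilde\Omega-\Sigma^{-1}\|\le\lambda/(32\kappa)$, and a tree decomposition of its support graph with nodes of size at most $m$. For any $u,v$, one can compute in time $(n\kappa/\lambda)^{O(m^2)}$ a number $\mu$ and a set $S^*$ such that*

$$\Big|\mu-\min_S|\omega(u,v\mid S)|\Big|\le\frac{\lambda}{16},\qquad |\omega(u,v\mid S^*)|\le\mu+\frac{\lambda}{16}.$$

**Proof.** Take a nice tree decomposition for $V\setminus\{u,v\}$ with empty root and leaves (Kloks, 1994), and add $u,v$ to every node. Each internal node introduces a vertex, forgets a vertex, or joins two children equal to itself. Every vertex other than $u,v$ is forgotten once. At that point we choose to condition on it or to eliminate it.

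Put $\gamma=\lambda/(32\kappa n(m+2))$. For fixed choices, define a matrix $A$ on each node $T$ as follows.

- At a leaf, $A=0$.
- At an introduce node, add a zero row and column.
- At a join node, add the matrices of the children.
- When $x$ is forgotten and conditioned on, delete its row and column.
- When $x\in T$ is forgotten and eliminated, eliminate $x$ from $\tilde\Omega_T+A$, subtract $\tilde\Omega_{T\setminus\{x\}}$, and round symmetrically to multiples of $\gamma$.

Let $D$ be the set eliminated in the subtree at $T$, and let $E$ be the sum of the rounding errors made there, padded with zeros. We claim that $\tilde\Omega_T+A$ is exactly the result of eliminating $D$ from $(\tilde\Omega+E)_{T\cup D}$.

This follows by induction. At a forget node, successive eliminations compose. A newly introduced vertex has zero entries with $D$ and a zero row in $E$. At a join node, the two eliminated sets have zero entries between them, and the errors from one side do not affect the rows eliminated on the other.

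We have $\|E\|\le n(m+2)\gamma=\lambda/(32\kappa)$, so $\tilde\Omega+E$ is within $\lambda/(16\kappa)$ of $\Sigma^{-1}$. Hence all pivots are positive and all entries of $A$ are $O(\kappa)$. By Lemma 2, the root value $\tilde\Omega_{uv}+A_{uv}$ is within $\lambda/16$ of $\omega(u,v\mid S)$, where $S$ is the set conditioned on.

At each node only $(\kappa/\gamma)^{O(m^2)}$ matrices can occur. Tabulate them from the leaves upward, with one witness each. Return the least absolute root value and its witness. ∎

Such a matrix $\tilde\Omega$ is available from polynomially many observations if a tree decomposition of the support of $\Sigma^{-1}$ is given. One inverts $\hat\Sigma$ and sets to zero the entries for pairs that share no node.

Now let the distribution be Markov to any graph in which every non-adjacent pair has a separator, and assume (F1). Then $u$ and $v$ are adjacent if and only if $\mu>\lambda/2$. This applies to LWF chain graphs, marginal AMP CGs (Peña, 2014), and maximal ancestral graphs (Richardson and Spirtes, 2002). If all nonzero partial correlations have absolute value at least $\lambda$, then $S^*$ is an exact separator for each non-adjacent pair.

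## 6. Related Work

### 6.1 Learning AMP Chain Graphs

The PC-like algorithm (Peña, 2012) and the stable, conservative, and decomposition-based algorithms of Javidian et al. (2020) are constraint-based. Theorem 3 applies to all of them.

Polynomial-time algorithms for linear AMP CGs were given by Wang and Bhattacharyya (2021) and Zhao et al. (2023). They identify an individual graph under additional conditions on the error covariances or the coefficient matrix. Theorem 4 recovers the equivalence class from faithfulness margins alone. To our knowledge, it is the first polynomial-time guarantee of this kind for bounded in-degree or for separation trees of bounded width.

### 6.2 Decomposition

Learning from separation trees is due to Xie et al. (2006) for DAGs and to Ma et al. (2008) for LWF chain graphs. Our initialization uses the same parent-set separators that underlie the theorem of Javidian et al. (2020) for different chain components. Theorem 10 treats the remaining pairs. It is consistent with their counterexample, since its separator need not lie in one node of a tree.

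Loh and Bühlmann (2014) combine inverse covariance estimation with dynamic programming for linear DAG models under assumptions on the error variances. The dynamic program in Lemma 12 is the known pseudo-polynomial method for exact-weight independent sets in chordal graphs; see Milanič and Monnot (2009). What is new here is the reduction of separator search to that problem.

### 6.3 The Number of Independence Tests

For DAGs, Franquesa Monés et al. (2026) prove an upper bound of $n^{O(s)}$ tests and a lower bound of $2^{\Omega(s)}$, where $s$ is the size of the largest undirected clique of the essential graph. Korhonen et al. (2024) study test complexity for Markov networks.

The last step of Theorem 3 uses the argument of Zhang et al. (2024), in which a single independence is hidden among many conditioning sets. In our example the skeleton has no triangle, and the margin is large enough for a numerical algorithm to succeed efficiently.

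## 7. Conclusion

Gaussian AMP CGs of bounded in-degree can be learned in polynomial time, and a narrow separation tree makes the problem fixed-parameter tractable. Neither guarantee can be attained from the outcomes of independence tests alone. The additional information that we use is the additivity of entries of the inverse covariance matrix.

We have not optimized the polynomial exponents, which are large, and we report no experiments. It remains open whether Theorem 4 has a counterpart for discrete data, and whether its skeleton guarantee holds under (F0) and (F1) alone.

## Appendix A. Proof of Theorem 10

Fix a valid state with a false edge. Among the chain components containing a false edge, choose one, $\tau$, that is maximal under $\le$. Among the ends of false edges in $\tau$, choose $u$ maximal under $\sqsubseteq_0$. That is,

$$z\in\tau\text{ is an end of a false edge and }u\sqsubseteq_0z\quad\Longrightarrow\quad z\sqsubseteq_0u.\tag{6}$$

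Let $uv$ be a false edge, put $P=pa(u)$, and use the notation of Section 4.3.

Two facts will be used throughout. First, by the choice of $\tau$, no vertex $x>u$ is an end of a false edge. Every unshielded triple of $U$ with such a middle vertex is therefore genuine. Second, $u\le y$ for all $y\in N$. By Lemma 7, $\sqsubseteq$ is contained in $\le$, and so is its subrelation $\sqsubseteq_0$.

The first lemma shows that misleading labels never cause a vertex of $\tau$ to be discarded.

**Lemma 16.** *Every descendant of $u$ is in $R$. Every $x\in O$ is in $R$ and satisfies $x>u$.*

**Proof.** Take a shortest directed path from $u$ to a descendant. Its consecutive triples are unshielded in $U$, since a chord would be an arrow that shortens the path. They are genuine non-triplexes, and hence straight. The second vertex of the path is in $N$. Repeated use of (P2) puts the whole path in $R$.

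Let $z$ be a seed, with witnessing triple $(a,z,c)$. By (P1) or (P3), we have $u\sqsubseteq_0z$. So $z\in R$ and $u\le z$.

Suppose $z\in\tau$. Since $a,c\in R$, rule (P1) gives $u\le a\le z$ and $u\le c\le z$. Hence $a,c\in\tau$. A genuine triple inside one chain component is straight, so $az$ or $cz$ is false. Now (6) gives $z\sqsubseteq_0u$, contrary to the definition of a seed.

Thus every seed satisfies $z>u$. Each $x\in O$ satisfies $z\sqsubseteq x$ for some seed $z$, and the claim follows. ∎

The next lemma shows that discarding $O$ creates no new edges.

**Lemma 17.**

1. *If $y\notin O$ and $z\in O$ are adjacent in $U$, then $y\sqsubseteq z$.*
2. *Every child of a vertex of $O$ is in $O$.*
3. *If distinct $b,b'\notin O$ are joined in $G$ by an undirected path with all inner vertices in $O$, then $b-b'$ is in $G$.*

**Proof.** (1) We start with an observation. Suppose that $(a,z,y)$ is an unshielded triple of $U$ with $a\sqsubseteq z$. As $z>u$, it is genuine. If it were straight, (P2) would give $z\sqsubseteq y$, and then $y\in O$. So it is marked, and (P1) gives $y\sqsubseteq z$.

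Now use induction on the construction of $O$. Let $z$ be a seed with witness $(a,z,c)$, so that $a\sqsubseteq z$ and $c\sqsubseteq z$. If $y\in\{a,c\}$, we are done. If $y$ is non-adjacent in $U$ to $a$ or to $c$, the observation applies.

Otherwise $(a,y,c)$ is an unshielded triple. If it is not marked, (P3) gives $y\sqsubseteq z$. If it is marked, then $y$ fails to be a seed only because $y\sqsubseteq_0u$. In that case $y\sqsubseteq_0u\sqsubseteq_0z$.

For the inductive step, let $z$ enter $O$ through an adjacent $a\in O$ with $a\sqsubseteq z$. If $y$ is adjacent to $a$, then $y\sqsubseteq a\sqsubseteq z$ by induction. If not, the observation applies.

(2) If $z\in O$ had a child $y\notin O$, part (1) would give $y\le z$. This is impossible in a chain graph.

(3) Take a shortest such path $b,z_1,\dots,z_r,b'$, and suppose $r\ge1$. All its vertices lie in one chain component, which has no false edge because $z_1>u$. By minimality, its consecutive triples are unshielded in $U$, and they are straight. Part (1) gives $b\sqsubseteq z_1$. Repeated use of (P2) gives $z_r\sqsubseteq b'$, so $b'\in O$, a contradiction. ∎

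Put

$$C=ch(u)\setminus O,\qquad A=W\setminus C.$$

Each vertex of $N$ is a child of $u$ or lies in $\tau$. By Lemma 16,

$$Y\setminus C=\{u\}\cup(N\cap\tau).$$

In particular, $v\in Y\setminus C$. Also $W\cap O=\emptyset$, and $A$ contains no descendant of $u$. We will show that $C$ is the union of the required packing. For $c\in C$, write $Q(c)=pa(c)\cap Y$.

**Lemma 18.** *Let $c\in C$.*

1. *We have $pa(c)\subseteq W$ and $ne(c)\setminus O\subseteq C\cup Z$.*
2. *If $b\in ne(c)\cap Z$, then $pa(b)\subseteq pa(c)$.*
3. *If $b\in ne(c)\cap C$, then $Q(b)=Q(c)$.*
4. *Each $y\in Q(c)\cap C$ is adjacent in $G$ to every other vertex of $Q(c)$.*

**Proof.** No vertex of $C$ is a seed, and every $x\in C$ satisfies $x\not\sqsubseteq_0u$ because $x>u$.

(1) By Lemma 17(2), no parent of $c$ is in $O$. Let $x\notin O$ be a parent or undirected neighbor of $c$. If $x=u$ or $x$ is adjacent to $u$ in $U$, then $x\in Y\cup P$, and $P\subseteq Z$.

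Otherwise $(u,c,x)$ is a genuine triplex, and so it is marked. Since $c$ is not a seed, $x\notin R$. Thus $x\in Z$. Finally, an undirected neighbor of $c$ is outside $\tau$, so if it lies in $Y$, it lies in $C$.

(2) Let $y\in pa(b)\setminus pa(c)$. Then $y<c$, so $y$ and $c$ are non-adjacent in $U$. The triple $(c,b,y)$ is a genuine triplex. By (P1) we get $u\sqsubseteq c\sqsubseteq b$, which contradicts $b\notin R$.

(3) and (4). There is no marked triple $(x,z,y)$ with $x,z\in C$ and $y\in Y$. Indeed, such a $y$ would differ from $u$, so $(x,u,y)$ would be an unshielded triple. That triple is not marked, as (P1) would then give $x\le u$. Hence $z$ would be a seed.

A vertex $y\in Q(b)\setminus Q(c)$ in (3) would give the forbidden triple $(c,b,y)$. The reverse inclusion is symmetric. A vertex $y'\in Q(c)$ not adjacent to $y$ in (4) would give the forbidden triple $(y,c,y')$. ∎

Call the connected components of the undirected part of $G_C$ the *pieces*. By Lemma 18(3), $Q(c)$ has a common value $Q_J$ on each piece $J$. It is disjoint from $J$.

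**Lemma 19.** *Let $y\in C$ and $y'\in Y\setminus\{y\}$. If $\Theta_{yy'}\ne0$, then $y$ and $y'$ are adjacent in $G$.*

**Proof.** Put $V'=V\setminus O$. By Lemma 17(2), the equations (1) for $V'$ involve only variables and errors indexed by $V'$.

The inverse covariance matrix $K'$ of $\epsilon_{V'}$ is obtained by eliminating $O$ from $K$. A nonzero off-diagonal entry $K'_{bb'}$ requires an undirected path from $b$ to $b'$ with all inner vertices in $O$. By Lemma 17(3), it therefore requires the edge $b-b'$.

For a piece $J$, let $H_J$ be the set of its undirected neighbors in $V'\setminus J$. By Lemma 18(1), $H_J\subseteq Z$. Define

$$\xi_J=\epsilon_J+(K'_{JJ})^{-1}K'_{JH_J}\epsilon_{H_J}.$$

These are the residuals of the regression of $\epsilon_C$ on $\epsilon_{V'\setminus C}$. They are independent of one another and of $\epsilon_{V'\setminus C}$, and $\xi_J$ has inverse covariance matrix $K'_{JJ}$. Since $A$ contains no descendant of $u$, the vector $X_A$ is a function of $\epsilon_{V'\setminus C}$. So the residuals are also independent of $X_A$.

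Substitute $\epsilon=(I-\Lambda)X$. By Lemma 18(1) and (2), we get $\xi_J=L_JX_W$ for some matrix $L_J$. Among the columns indexed by $Y$, this matrix is the identity on $J$ and is zero outside $J\cup Q_J$.

Neither a vertex of $H_J$ nor one of its parents is a descendant of $u$. Thus the columns of the stacked matrices $L_J$ indexed by $C$ form the invertible matrix $I-\Lambda_{CC}$. Changing variables from $X_W$ to $X_A$ and the residuals gives

$$\Sigma_W^{-1}=\begin{pmatrix}\Sigma_A^{-1}&0\\0&0\end{pmatrix}+\sum_JL_J^\top K'_{JJ}L_J.$$

Since $y\in C$, a nonzero entry at $y,y'$ must come from some piece $J$. There are three possibilities.

- Both vertices lie in $J$ and $K'_{yy'}\ne0$. Then $y-y'$.
- One lies in $J$ and the other in $Q_J$. Then an arrow joins them.
- Both lie in $Q_J$. Then they are adjacent by Lemma 18(4). ∎

**Proof of Theorem 10.** *The set $A\setminus\{u,v\}$ is a separator.* Since $\operatorname{Cov}(K\epsilon,\epsilon)=I$, the variable $(K\epsilon)_u$ is independent of $\epsilon_{V\setminus\{u\}}$. As $A$ contains no descendant of $u$, it is independent of $X_{A\setminus\{u\}}$.

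By (1), this variable equals $K_{uu}X_u$ plus a linear function of the variables in

$$F=pa(u)\cup ne(u)\cup\bigcup_{b\in ne(u)}pa(b).$$

We have $ne(u)\subseteq Y\setminus C$. Every other $x\in F$ satisfies $x<u$ and is within distance two of $u$, so it lies in $Z$. Moreover, $v\notin F$, because $v\in\tau$ and $v$ is not adjacent to $u$ in $G$.

Hence $F\subseteq A\setminus\{u,v\}$, and the regression of $X_u$ on $X_{A\setminus\{u\}}$ has coefficient zero at $v$. This proves $u\perp\!\!\!\perp v\mid A\setminus\{u,v\}$.

*The connected components of $M_C$ are blocks.* By Lemma 19, (F1), and (4), a vertex of $C$ is adjacent to the same vertices of $Y$ in $M$ as in $G$. Each $Q_J$ is complete in $M$. Indeed, two of its vertices are either adjacent in $G$ or the ends of a triplex whose middle vertex is in $J\subseteq W$. So (F1) or (F2) applies, followed by (4).

Order the pieces $J_1,\dots,J_r$ so that $Q_{J_i}\cap C\subseteq J_1\cup\dots\cup J_{i-1}$. This is possible because $G$ is a chain graph. The vertices of $(Y\setminus C)\cup J_1\cup\dots\cup J_{i-1}$ that are adjacent to $J_i$ in $M$ are exactly those of $Q_{J_i}$.

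We claim that each connected component $B$ of $M_{J_1\cup\dots\cup J_i}$ satisfies $\partial B\setminus C=Q_J$ for some piece $J$. We use induction on $i$.

- If $Q_{J_i}\cap C=\emptyset$, then $J_i$ is a new component, and $\partial J_i\setminus C=Q_{J_i}$.
- Otherwise the complete set $Q_{J_i}\cap C$ lies in a single earlier component $B$. Completeness of $Q_{J_i}$ gives $Q_{J_i}\setminus C\subseteq\partial B$. So $J_i$ joins $B$ alone, and $\partial B\setminus C$ does not change.

At $i=r$, each component $B$ of $M_C$ has $\partial B\cap C=\emptyset$. Therefore $\partial B=Q_J=pa(c)\cap Y$ for some piece $J$ and $c\in J$. Thus $B$ is a connected component of $M-pa(c)$, its boundary is complete, and it avoids $u$ and $v$. Since $pa(c)\in\mathcal P$, it is a block.

Distinct components of $M_C$ do not touch. They form a packing $\mathcal F$ with $S(\mathcal F)=A\setminus\{u,v\}$, as required. ∎
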